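# On the 3/10 Bound for the Breakdown Point of Trimmed Likelihood Estimators in Heteroscedastic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Vandev and Neykov (1998) showed that weighted trimmed likelihood estimators of regression and a common scale reach a breakdown point near 1/2, whatever the weights. We determine how much of this survives when the logarithm of the scale is linear in covariates. The errors have an exponential $q$-th power density, the regression data are in general position, and the parameters are unconstrained. Even if only responses are replaced, the breakdown point of the joint estimator is at most 3/10 for every design with a nonconstant scale covariate, every trimming constant and all nonincreasing weights. With one scale covariate this constant is asymptotically attained. For equal weights and almost every design, the breakdown point is expressed exactly through the halfspace depth of subsample centroids. If a fraction $\alpha<1/2$ of the most likely observations is discarded as well, the sharp bound becomes $(3+4\alpha)/10$, provided that fewer than a fraction $1-2\alpha$ of the scale covariates coincide.

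*Mathematics Subject Classification:* Primary 62F35; Secondary 62J05.

*Keywords:* Breakdown point, Trimmed likelihood, $d$-fullness, Heteroscedastic regression, Halfspace depth, Robust design.

## 1 Introduction

Trimmed likelihood carries the Least Median of Squares and Least Trimmed Squares (LTS) estimators of Rousseeuw (1984) over to general models; see Neykov and Neytchev (1990) and Hadi and Luceño (1997). The negative log-likelihoods of the $n$ observations are ordered, and a weighted sum of the $k$ smallest is minimised. The result is the weighted least trimmed estimator, WLTE($k$). Equal weights give the least trimmed estimator LTE($k$), and a single weight on rank $k$ gives the least median estimator LME($k$).

Extending Vandev (1993), Vandev and Neykov (1998) bounded the breakdown point of WLTE($k$) from below for nonnegative $d$-full losses, that is, when the maximum of any $d$ of the losses has compact sublevel sets. The bound does not involve the weights. Their Theorem 3 applies it to the simultaneous estimation of regression and scale, with a small floor on the scale to keep the losses bounded below. Müller and Neykov (2003), Dimova and Neykov (2004) and Müller (2013) refined the method.

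The natural next step is to let the scale depend on covariates, as in the log-linear model of Harvey (1976). Cheng (2011) used trimmed likelihood in heteroscedastic regression. Neykov, Filzmoser and Neytchev (2012) used it for the joint modelling of mean and dispersion, and studied the breakdown point through the fullness of the two design matrices.

In this paper we find how far the theorem of Vandev and Neykov extends in this direction. For data in general position the losses are still $d$-full, with $d$ equal to the number of parameters. Nevertheless, fullness no longer determines the breakdown point of the unconstrained estimator. Under the general position condition of Section 2, and with at least one scale covariate, we prove the following.

- For nonincreasing weights, no design and no $k$ give a breakdown point above 3/10. An explicit design with one scale covariate attains 3/10 in the limit.
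- Giving weight zero to the $\alpha n$ most likely observations, $\alpha<1/2$, raises this sharp bound to $(3+4\alpha)/10$. Designs with $(1-2\alpha)n$ equal scale covariates are excluded.
- For almost every design, the breakdown point of LTE($k$) is determined by the smallest halfspace depth of the centroid of $k$ scale covariates. For one equally spaced covariate, the usual choice $k\approx n/2$ gives only 1/8 in the limit. That fraction of the responses can also steer the regression coefficients to any prescribed value.
- If covariates may be replaced too, one observation breaks down every WLTE($k$) whose first weight is positive.

We do not treat error densities with polynomial tails, nor consistency or efficiency. With two or more scale covariates the upper bounds hold, but we do not know whether they are attained.

Section 2 gives the definitions and a general criterion for breakdown. Section 3 evaluates it for equal weights, and Section 4 optimises it over all designs. Section 5 deals with the regression coefficients and with replaced covariates. Theorem 1 is proved where it is stated, and the remaining proofs are collected in Section 6.

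## 2 Definitions and a criterion for breakdown

We work with the model

$$
y_i=x_i^T\beta+\exp(z_i^T\gamma)\,\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$

where $x_i\in R^p$, $p\ge1$, and $z_i=(1,t_i^T)^T\in R^s$. The errors are independent with density proportional to $\exp(-|\varepsilon|^q/2)$, for a fixed $q>0$. The case $s=1$ is that of a common scale. The covariates $t_i$ may be among the components of $x_i$.

Write $r_i(\beta)=y_i-x_i^T\beta$. Up to a constant, the negative log-likelihood of observation $i$ is

$$
f_i(\beta,\gamma)=\tfrac12|r_i(\beta)|^q\exp(-qz_i^T\gamma)+z_i^T\gamma .
$$

Let $f_{(1)}\le\dots\le f_{(n)}$ be the ordered values. Fix $k\le n$ and weights $w_1,\dots,w_k\ge0$ with $w_k>0$, and let $W$ be their sum. The estimator WLTE($k$) is the set $R(k)$ of minimisers over $R^p\times R^s$ of

$$
D(k,\beta,\gamma)=\sum_{h=1}^k w_hf_{(h)}(\beta,\gamma).
$$

The uncontaminated sample is assumed to satisfy the following condition.

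**Condition (G).** We have $n>p$, the $z_i$ span $R^s$, any $p$ of the $x_i$ are linearly independent, and no $\beta$ has $p+1$ zero residuals.

Given the other requirements, the last one holds with probability one under (1).

We use the replacement breakdown point of Donoho and Huber (1983), with the counting convention of Vandev and Neykov (1998).

**Definition 1.** The estimator *resists $m$ replaced responses* if $R(k)$ is nonempty for every sample obtained by changing at most $m$ of the $y_i$, and the union of these sets is bounded. The breakdown point $\varepsilon_n^*$ is the largest such $m/n$, or zero if there is none.

A bounded $\gamma$ excludes both explosion and implosion of the fitted scales.

**Definition 2.** An *$e$-pair* $(u,S)$ consists of a vector $u\ne0$ in $R^s$ and a set $S$ of $k$ indices, such that $z_i^Tu<0$ for at most $e$ indices $i\in S$. Its *slope* is

$$
L(u,S)=\sum_{h=1}^kw_hc_h ,
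$$

where $c_1\le\dots\le c_k$ are the ordered values of $z_i^Tu$, $i\in S$. We denote by $e^-$ the least $e$ for which some $e$-pair has $L\le0$. We denote by $e^+$ the least $e$ for which some $e$-pair has $L<0$.

These numbers depend only on the $z_i$ and the weights. Put $\iota=(1,0,\dots,0)^T$. The choice $u=-\iota$ shows that $e^-\le e^+\le k$.

The meaning of a pair is as follows. As $\gamma$ moves to infinity along $u$, an observation whose scale shrinks can be retained only if it is fitted exactly, and it then lowers the criterion without limit. An observation whose scale grows raises the criterion only linearly. The slope is the balance of these two effects.

**Theorem 1.** *Assume (G).*

*(i) If $m\le n-k$ and $m+p<e^-$, then WLTE($k$) resists $m$ replaced responses.*

*(ii) If $m>n-k$ or $m+p\ge e^+$, then it does not.*

*In particular, if $e^-=e^+>p$, then $\varepsilon_n^*=\min\{n-k,\ e^+-p-1\}/n$.*

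**Proof.** We first derive a lower bound on the criterion. Let $0\le e<e^-$. We claim that there are constants $\kappa>0$ and $C$, not depending on the responses, such that

$$
D(k,\beta,\gamma)\ \ge\ W\log\rho+\kappa\|\gamma-\iota\log\rho\|-C \tag{2}
$$

whenever $|r_i(\beta)|\ge\rho>0$ for all but at most $e$ indices.

Dividing the residuals by $\rho$ and subtracting $\iota\log\rho$ from $\gamma$ lowers every $f_i$ by $\log\rho$. So we may take $\rho=1$. Let $F$ be the set of exceptional indices, and put

$$
g_i(\gamma)=z_i^T\gamma\quad(i\in F),\qquad g_i(\gamma)=\tfrac12\exp(-qz_i^T\gamma)+z_i^T\gamma\quad(i\notin F).
$$

Then $D\ge D_F(\gamma):=\sum_hw_hg_{(h)}(\gamma)$. The function $D_F$ is continuous, and there are finitely many sets $F$. It therefore suffices to show that $\liminf D_F(\gamma)/\|\gamma\|>0$ as $\|\gamma\|\to\infty$.

Suppose not. Choose a sequence with $\|\gamma\|\to\infty$ and $\limsup D_F(\gamma)/\|\gamma\|\le0$. We may assume that $\gamma/\|\gamma\|\to u$ and that the set $S$ of the $k$ smallest $g_i$ is constant. All ratios $g_i/\|\gamma\|$ are bounded below and $w_k>0$, so $g_{(k)}/\|\gamma\|$ is bounded above. If $i\notin F$ and $z_i^Tu<0$, then $g_i/\|\gamma\|\to\infty$, and hence $i\notin S$. Thus $(u,S)$ is an $e$-pair. Also $D_F(\gamma)\ge L(\gamma,S)$, which gives $L(u,S)\le0$. This contradicts $e<e^-$ and proves (2).

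(i) By (G), any $p+1$ of the vectors $(x_i^T,y_i)$ are linearly independent. By the equivalence of norms there is $c>0$ such that, for every $\beta$,

$$
|r_i(\beta)|\ge c(1+\|\beta\|)\quad\text{for all but at most $p$ of the original observations.} \tag{3}
$$

After $m$ replacements, (2) applies with $e=m+p$ and $\rho=c(1+\|\beta\|)$. At least $k$ observations are unchanged, so $D(k,0,0)\le C_0$ for a constant $C_0$ that does not depend on the replacements. By (2), the closed nonempty sets $\{D\le C_0\}$ all lie in one bounded set. This proves (i).

(ii) First replace $n-k+1$ responses by a number $\lambda\to\infty$. On any bounded set of parameters, $D$ is at least $c'\lambda^q-C'$ with $c'>0$. On the other hand, $D(k,0,\iota\log\lambda)=O(\log\lambda)$. So eventually no minimiser lies in that set.

Now let $m+p\ge e^+$. Take an $e^+$-pair $(u,S)$ with negative slope, and put $E=\{i\in S:z_i^Tu<0\}$. Choose a set $P$ of $p$ indices with $|E\setminus P|\le m$, and let $\beta_0$ fit the observations in $P$ exactly. Replace $y_i$ by $x_i^T\beta_0$ for $i\in E\setminus P$. Then $f_i(\beta_0,\lambda u)\le\lambda z_i^Tu+C''$ for all $i\in S$ and $\lambda\ge0$. Therefore

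$$
D(k,\beta_0,\lambda u)\le\lambda L(u,S)+WC''\to-\infty\qquad(\lambda\to\infty), \tag{4}
$$

and $R(k)$ is empty. **Q.E.D.**

**Remark 1.** (i) For $s=1$ we have $e^-=e^+=k$. For $k>p$, Theorem 1 then gives the known value $\min\{n-k,k-p-1\}/n$ for all weights; compare Vandev and Neykov (1998) and Müller and Neykov (2003).

(ii) Counting an empty $R(k)$ as breakdown is not essential when $e^->p$. Slight perturbations of the responses used in (4) give nonempty sets $R(k)$ that leave every bounded set. The argument is the one at the start of the proof of Theorem 5.

(iii) A floor $\exp(z_i^T\gamma)\ge\delta$ bounds the losses from below, but the estimate is then dictated by the floor. For the sample in (4), the constrained infimum of $D$ is at most $-c\log(1/\delta)+O(1)$ with $c>0$. Since $D\ge-W\max_i|z_i^T\gamma|$, every constrained minimiser has $\|\gamma\|\ge c'\log(1/\delta)-O(1)$ with $c'>0$.

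Reading a fixed-design breakdown point from the growth of the criterion along rays is an idea familiar from $L_1$ and M-estimation; see He, Jurečková, Koenker and Portnoy (1990) and Mizera and Müller (1999). That heteroscedastic likelihoods can be unbounded is also known; see Crisp and Burridge (1994).

## 3 Equal weights and the depth of the centroid

For a set $S$ of indices, let $\bar t_S$ be the mean of the $t_i$, $i\in S$. The halfspace depth of this centroid within $S$, in the sense of Tukey (1975) and Donoho and Gasko (1992), is

$$
\operatorname{depth}(S)=\min_{v\ne0}\#\{i\in S:\ v^T(t_i-\bar t_S)\le0\}.
$$

**Theorem 2.** *Let $s\ge2$ and $w_1=\dots=w_k=1$.*

*(i) We have $e^+=\min_{|S|=k}\operatorname{depth}(S)$. If $k\ge s$, then $e^-=e^+$ for Lebesgue almost every $(t_1,\dots,t_n)$. For such a design, under (G) and if $e^+>p$,*

$$
\varepsilon_n^*=\frac1n\min\Big\{n-k,\ \min_{|S|=k}\operatorname{depth}(S)-p-1\Big\}.
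$$

*(ii) If $s=2$, $t_i=i$ and $k\ge2$, then*

$$
e^-=\Big\lceil\frac{k(k-1)}{2n}\Big\rceil,\qquad e^+=\Big\lfloor\frac{k(k-1)}{2n}\Big\rfloor+1 .
$$

Consider the equally spaced design with $p$ fixed and $k/n\to\theta\in(0,1]$. Theorems 1 and 2 give

$$
\varepsilon_n^*\to\min\{1-\theta,\ \theta^2/2\}.
$$

Half-sample trimming, which is the best choice for a common scale, yields 1/8. The best choice here is $\theta=\sqrt3-1$, which yields $2-\sqrt3\approx0.268$. Trimming more than this lowers the breakdown point, because it lets the estimator discard the observations that separate the outliers from the rest.

## 4 The highest breakdown point over all designs

Other designs do better than the equally spaced one, but only up to a point. We consider weights of the form

$$
w_1=\dots=w_a=0,\qquad w_{a+1}\ge\dots\ge w_k>0. \tag{5}
$$

For $a=0$ these are the nonincreasing weights. By the rearrangement inequality, WLTE($k$) is then a weighted maximum likelihood fit to a best ordered subsample of size $k$. For $a>0$ the $a$ most likely observations are discarded too.

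**Theorem 3.** *Let $s\ge2$ and $0\le a<n/2$. Suppose that the weights satisfy (5) and that no $n-2a$ of the $z_i$ coincide. If $m$ is an integer with $m>(3n+4a)/10$ and $k\le n-m$, then $e^+\le m$. Consequently, under (G) and for every $k$,*

$$
\varepsilon_n^*\le\frac{3}{10}+\frac{2a}{5n}.
$$

For $a=0$ the condition on coinciding $z_i$ follows from (G). So the bound 3/10 holds for every design, in every dimension and at every sample size. The next theorem shows that neither coefficient can be lowered.

**Theorem 4.** *Let $s=2$, $a\ge0$ and $n-2a\ge2p+22$. Put*

$$
m=\Big\lfloor\frac{3n+4a-6p-4}{10}\Big\rfloor,\qquad k=n-m,
$$

*and take $w_h=0$ for $h\le a$ and $w_h=1$ for $a<h\le k$. There is a nonempty open set of designs $(t_1,\dots,t_n)$ for which $e^->m+p$. For these designs, under (G), $\varepsilon_n^*=m/n$.*

Let $p$ be fixed and $a/n\to\alpha<1/2$. Within the class of Theorem 3, the highest breakdown point with one scale covariate thus tends to $(3+4\alpha)/10$. To reach a breakdown point $\varepsilon\in(3/10,1/2)$, one must discard at least a fraction $(10\varepsilon-3)/4$ of the observations from the most likely end.

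For $a=0$ the design constructed in the proof has a simple form. About 40% of the points lie at each of $-1$ and $1$. The remaining 20% are equally spaced over approximately $[-1/7,1/7]$.

**Remark 2.** Since the set in Theorem 4 is open, it contains designs with distinct $t_i$. Such designs have the same fullness as the equally spaced one. Yet for LTE($k$) with $k/n\to0.7$, the limiting breakdown points are 0.3 and 0.245 respectively. Hence no formula in terms of fullness alone can describe the breakdown point of the unconstrained joint estimator.

## 5 The regression coefficients and replaced covariates

One might hope that the failure is confined to $\gamma$. The next result shows that $p$ more responses than in Theorem 1(ii) give control of $\beta$ as well.

**Theorem 5.** *Assume (G) and $e^-\ge2p$. For every $\beta^*\in R^p$ and $\delta>0$, one can replace at most $e^+$ responses so that $R(k)$ is nonempty and all its points satisfy*

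$$
\|\beta-\beta^*\|<\delta,\qquad\|\gamma\|>1/\delta .
$$

Take the equally spaced design with $p$ fixed and $k\approx n/2$. About $n/8$ responses then dictate the regression coefficients of LTE($k$). The LTS estimator with the same $k$ ignores the heteroscedasticity, and it resists almost $n/2$ replacements.

Finally we allow whole observations $(y_i,x_i,t_i)$ to be replaced, and we modify Definition 1 accordingly.

**Theorem 6.** *Assume (G), let $s\ge2$, and let $w_{a+1}$ be the first positive weight. The other weights are arbitrary.*

*(i) WLTE($k$) does not resist $a+1$ replaced observations.*

*(ii) If any $s$ of the $z_i$ are linearly independent, it resists $m$ replaced observations whenever $m\le\min\{n-k,\ a+1-p-s\}$.*

Part (ii) is the fullness argument of Vandev (1993), with $d=p+s$. For LME($k$) with a suitable $k$ it gives a breakdown point of at least $\lfloor(n-p-s)/2\rfloor/n$. So the bound 3/10 comes from the weights and is not inherent in model (1).

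The results above also show that the nonnegativity assumption in Theorem 1 of Vandev and Neykov (1998) cannot simply be removed. Without it, the breakdown point of one $(p+s)$-full family ranges from zero to almost 1/2 as the weights vary.

## 6 Appendix

Theorems 2, 3 and 4 rest on a reduction to special pairs. Let $0\le a\le e<k$ and $\ell=k-e$. For a nondecreasing sequence $\tau=(\tau_1,\dots,\tau_n)$, put $\tau_i^*=-\tau_{n+1-i}$ and

$$
A_j(\tau)=\sum_{i=a+1}^{e}(\tau_i-\tau_j)+\sum_{i=j}^{j+\ell-1}(\tau_i-\tau_j),\qquad e<j\le n-\ell+1 .
$$

We call the indices $j,\dots,j+\ell-1$ the *window* of $A_j$.

**Lemma 1.** *Let $w_h=0$ for $h\le a$ and $w_h=1$ for $a<h\le k$.*

*(i) If $\tau$ is the ordered sequence of the $v^Tt_i$ for some $v\neq0$, then every $A_j(\tau)$ and every $A_j(\tau^*)$ is the slope of an $e$-pair.*

*(ii) Let $s=2$, and let $\tau$ be the ordered sequence of the $t_i$. An $e$-pair with $L\le0$ exists if and only if some $A_j(\tau)$ or $A_j(\tau^*)$ is nonpositive. The same holds with strict inequalities.*

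**Proof of Lemma 1.** (i) Number the observations so that $\tau_i=v^Tt_i$. Take $u=(-\tau_j,v^T)^T$ and $S=\{1,\dots,e\}\cup\{j,\dots,j+\ell-1\}$. For $\tau^*$, use $-v$ in place of $v$.

(ii) One direction is (i). For the other, let $(u,S)$ be an $e$-pair with $L\le0$, and write $u=(u_0,v)^T$. If $v=0$, then either $L>0$ or all $k>e$ values are negative. Hence $v\ne0$. After rescaling $u$, and passing to $\tau^*$ if necessary, we may assume $v=1$ and $t_i=\tau_i$.

Let $j$ be the $(e+1)$-th smallest index in $S$. Then $e<j\le n-\ell+1$ and $u_0+\tau_j\ge0$. Lower $u_0$ to $-\tau_j$, and replace $S$ by the set used in (i). This increases none of the ordered values $c_h$. Hence $A_j(\tau)\le L(u,S)$. **Q.E.D.**

**Proof of Theorem 2.** (i) Write $u=(u_0,v^T)^T$. With equal weights,

$$
z_i^Tu=v^T(t_i-\bar t_S)+L(u,S)/k .
$$

If $v=0$ and $L\le0$, all $k$ values are negative, so we need only consider $v\ne0$.

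Fix $S$ and $v$. Among the choices of $u_0$ with $L<0$, the least number of negative values is $\#\{i\in S:v^T(t_i-\bar t_S)\le0\}$. It is attained when $L$ is close to zero. This gives the formula for $e^+$. Among the choices with $L\le0$, the least number is $\#\{i\in S:v^T(t_i-\bar t_S)<0\}$, attained at $L=0$.

Let $k\ge s$. For any $s-1$ indices in $S$, the determinant of the vectors $t_i-\bar t_S$ is a nonzero polynomial in the design. So for almost every design, any $s-1$ of these vectors are independent, for every $S$. Those orthogonal to a given $v\ne0$ are then independent. A small change of $v$ makes their inner products with $v$ positive and preserves all other signs. The two counts therefore have the same minimum over $v$, and $e^-=e^+$. Theorem 1 gives the breakdown point.

(ii) Apply Lemma 1 with $a=0$. Here $\tau^*$ is a translate of $\tau$, and

$$
A_j(\tau)=\tfrac12e(e+1)-ej+\tfrac12\ell(\ell-1).
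$$

The minimum over $j$ is attained at $j=n-\ell+1$ and equals $\frac12\{k(k-1)-2en\}$. Both values stated in the theorem are less than $k$, so the lemma applies to them and the result follows. **Q.E.D.**

**Proof of Theorem 3.** Let $m>(3n+4a)/10$ and $k\le n-m$. If $2m\ge n$, then $e^+\le k\le m$. So assume $2m<n$, and put

$$
\ell=n-2m\ge1,\qquad b=m-a .
$$

Since $n-2a=\ell+2b$, the hypothesis on $m$ reads

$$
3\ell<4b. \tag{6}
$$

In particular, $b\ge1$ and $\ell<2b$.

*Reduction to equal weights.* Suppose that we find $u\ne0$ and $n-m$ indices whose ordered values $c_h$ of $z_i^Tu$ satisfy $\sum_{h=a+1}^{n-m}c_h<0$, with at most $m$ of these values negative. Extend the weights (5) by zeros up to rank $n-m$. They are nonincreasing on the ranks $a+1,\dots,n-m$, so Chebyshev's sum inequality gives $\sum_hw_hc_h<0$. The $k$ indices with the smallest values then form an $m$-pair with negative slope. Hence it suffices to treat $k=n-m$ with the weights of Lemma 1. We use $A_j$ with $e=m$.

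*Symmetrisation.* Choose $v\ne0$ such that distinct $t_i$ have distinct projections $v^Tt_i$, and let $\tau$ be the ordered projections. Suppose, for a contradiction, that $e^+>m$. By Lemma 1(i), all $A_j(\tau)$ and $A_j(\tau^*)$ are nonnegative. Put $\xi=\tau+\tau^*$. This sequence is nondecreasing and satisfies $\xi_{n+1-i}=-\xi_i$. By linearity,

$$
A_j(\xi)\ge0\qquad\text{for } m<j\le n-\ell+1. \tag{7}
$$

Let $M=\xi_{n-m+1}=\tau_{n-m+1}-\tau_m\ge0$. If $M=0$, then $\tau_m=\dots=\tau_{n-m+1}$. The inequality $A_{m+1}(\tau)\ge0$ then forces $\tau_{a+1}=\tau_m$, and $A_{m+1}(\tau^*)\ge0$ forces $\tau_{n-a}=\tau_{n-m+1}$. So $n-2a$ of the $z_i$ would coincide. Therefore $M>0$.

For $0\le c\le n-a$, let $\Phi(c)$ be the sum of the first $c$ terms of $\xi_{n-a},\xi_{n-a-1},\dots$. These terms are nonincreasing, and the $b$-th of them is $M$. Hence

$$
\Phi(c)\le\Phi(b)+(c-b)M. \tag{8}
$$

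By antisymmetry, $\sum_{i=a+1}^m\xi_i=-\Phi(b)$. Put

$$
J=n-a-\ell+1,\qquad J'=n+1-J=a+\ell .
$$

Then $m<J\le n-\ell+1$ and $J-J'=2b-\ell+1>0$, and

$$
A_J(\xi)=\Phi(\ell)-\Phi(b)-(b+\ell)\xi_J .
$$

*The case $\ell\le b$.* Here $J\ge n-m+1$, so $\xi_J\ge M$. By (8), $A_J(\xi)\le(\ell-b)M-(b+\ell)M<0$. This contradicts (7).

*The case $\ell>b$.* Here $J'>m$, so (7) applies to $J'$ as well. The window of $A_{J'}$ begins with the $2b-\ell+2$ indices $J',\dots,J$, over which $\xi$ sums to zero. It continues with $c=2(\ell-b-1)\ge0$ further indices, and it ends at $J'+\ell-1<J+\ell-1=n-a$. The sum of $\xi$ over this window is therefore at most $\Phi(c)$. Since $\xi_{J'}=-\xi_J$, we obtain from (8) and (6)

$$
A_J(\xi)+A_{J'}(\xi)\le\Phi(\ell)+\Phi(c)-2\Phi(b)\le(\ell+c-2b)M=(3\ell-4b-2)M<0 .
$$

This again contradicts (7). Thus $e^+\le m$.

For the last assertion, let $k$ be arbitrary and let $m$ be the least integer exceeding $(3n+4a)/10$. Either $m>n-k$ or $e^+\le m$. In both cases, Theorem 1(ii) shows that $m$ replacements are not resisted. **Q.E.D.**

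**Proof of Theorem 4.** Put

$$
e=m+p,\quad b=e-a,\quad\ell=k-e,\quad N=n-2a,\quad J=n-a-\ell+1,\quad J'=a+\ell .
$$

Write $10m=3n+4a-6p-4-\Delta$ with $0\le\Delta\le9$. Then

$$
10b=3N+4p-4-\Delta,\qquad10\ell=4N+2p+8+2\Delta,\qquad10(J-J')=2N-4p-6-4\Delta .
$$

Since $N\ge2p+22$, it follows that

$$
1\le b<\ell,\qquad0<J-J'\le\ell-1,\qquad4\ell-2b-N-3=1+\Delta>0. \tag{9}
$$

Define the design by

$$
t_i=\begin{cases}\dfrac{i-(n+1)/2}{b+\ell},&J'\le i\le J,\\[2mm]1,&J<i\le n-a,\\[1mm](2n+2)^{\,i-n+a},&n-a<i\le n,\end{cases}
$$

and by $t_i=-t_{n+1-i}$ for $i<J'$. By (9), $|t_i|<1$ on the middle range. So the sequence is nondecreasing, and $t^*=t$. Moreover $J'>e$, so $t_{a+1}=\dots=t_e=-1$ and

$$
A_j(t)=-b(1+t_j)+\sum_{i=j}^{j+\ell-1}(t_i-t_j).
$$

We show that $A_j(t)>0$ for $e<j\le n-\ell+1$.

If $j<J'$, then $t_j=-1$. The window contains $J'$, because $j>a$, and $t_{J'}>-1$. Hence $A_j(t)>0$.

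If $J'\le j\le J$, the window contains $j,\dots,J$, over which the $t_i$ have a nonnegative sum. Its remaining $j+\ell-1-J\ge0$ terms equal 1. Since $(b+\ell)t_j=j-(n+1)/2$, we get from (9)

$$
A_j(t)\ge-b+(j+\ell-1-J)-\Big(j-\frac{n+1}2\Big)=\frac{4\ell-2b-N-3}{2}>0 .
$$

If $j>J$, then $t_j\ge1$ and the window ends beyond $n-a$. As $\ell\ge2$, its last term is at least $(2n+2)t_j$. Hence $A_j(t)\ge(2n+1-2b)t_j>0$.

These finitely many strict inequalities persist, for the ordered design and for its reflection, under small changes of the $t_i$. By Lemma 1(ii), $e^->m+p$ on a neighbourhood of this design. Theorem 1 now gives $\varepsilon_n^*=(n-k)/n=m/n$. **Q.E.D.**

**Proof of Theorem 5.** Take an $e^+$-pair $(u,S)$ with negative slope, and put $E=\{i\in S:z_i^Tu<0\}$. For $i\in E$, replace $y_i$ by $x_i^T\beta^*+\zeta_i$, where $|\zeta_i|\le\eta$.

The $\zeta_i$ can be chosen so that the new sample satisfies (G). Indeed, the determinant of any $p+1$ vectors $(x_i^T,y_i)$ that include a replaced one is a nonconstant affine function of the $\zeta_i$. Since $e^->p$, Theorem 1(i) with $m=0$ shows that $R(k)$ is nonempty.

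Inequality (4) holds with $\beta^*$ in place of $\beta_0$, and with a constant independent of $\lambda$ and $\eta$, as soon as $\eta\le\exp(\lambda\min_{i\in E}z_i^Tu)$. Hence $\min D\to-\infty$ as $\eta\to0$. Because $D\ge-W\max_i|z_i^T\gamma|$, all minimisers have $\|\gamma\|>1/\delta$ when $\eta$ is small.

Now let $\|\beta-\beta^*\|\ge\delta$. Any $p$ of the $x_i$ are independent. So there is $c_1>0$, independent of $\beta$, such that $|x_i^T(\beta-\beta^*)|\ge2c_1$ for all but at most $p-1$ indices. If $\eta\le c_1$, at most $p-1$ of the replaced observations have a residual smaller than $c_1$ in absolute value. By (3), at most $p$ of the unchanged observations have a residual smaller than $c$.

We may thus apply (2) with $e=2p-1$ and $\rho=\min\{c,c_1\}$. It bounds $D$ from below on $\{\|\beta-\beta^*\|\ge\delta\}$, uniformly in $\gamma$ and in $\eta\le c_1$. For small $\eta$, no minimiser lies in this set. **Q.E.D.**

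**Proof of Theorem 6.** (i) Fix $v\ne0$, and choose $u=(u_0,v^T)^T$ with $z_i^Tu\ge0$ for all the original observations. In $a+1$ observations put $y_i=0$ and $t_i=-Bv$, where $B$ is large. Let $S$ consist of these observations and $k-a-1$ others. Then

$$
L(u,S)\le w_{a+1}(u_0-B\|v\|^2)+W\max_iz_i^Tu ,
$$

where the maximum is over the original observations. This is negative for large $B$. Inequality (4) holds with $\beta_0=0$, so $R(k)$ is empty.

(ii) At least $k$ observations are unchanged, so $D(k,0,0)\le C_0$ uniformly in the replacements. Also $D\ge Wf_{(a+1)}$. On the set $\{D\le C_0\}$ there are therefore $a+1$ observations with $f_i\le C_0/W$. By (3), at least $a+1-m-p\ge s$ of them are unchanged and satisfy

$$
\tfrac12c^q(1+\|\beta\|)^q\exp(-qz_i^T\gamma)+z_i^T\gamma\le C_0/W .
$$

This inequality confines $z_i^T\gamma$ to a fixed bounded interval, and it then bounds $\|\beta\|$. Any $s$ of the $z_i$ are independent, so $\gamma$ is bounded too. The closed nonempty sets $\{D\le C_0\}$ thus lie in one bounded set. **Q.E.D.**
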